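# THE CRITICAL POWER: OFF-POLICY VALUE LEARNING FROM BOUNDED REWEIGHTING AND REALIZABILITY ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bootstrapped off-policy learning can diverge even when the target value function is linear in known features. Guarantees for control therefore add assumptions such as Bellman completeness, state coverage, or a behavior policy close to the target. We show that any finite bound on action-probability ratios is enough. The ratio interval and the discount determine a *critical power* $p_\star$. We reduce value learning to online regression, with an $L^p$ oracle inequality for every $p>p_\star$ that holds on a single trajectory without mixing. For every fixed discount and ratio bound, the reduction learns a linearly realizable $Q^\star$ in polynomial time. It converges at the root-$n$ rate when the features are well conditioned. For a class of $2^k$ critics, we prove that the minimax regret against the best ratio-bounded policy is $(k/n)^{1/p_\star}$, up to logarithms. The same exponent is optimal for certifying improvement.

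## 1 INTRODUCTION

Suppose that the optimal action-value function of a discounted problem is linear in $d$ known features, and that the behavior policy tries every action with probability bounded below. Q-learning can diverge in this setting (Baird, 1995). Its standard convergence condition requires a small discount or nearly greedy behavior (Melo et al., 2008). General methods that need only realizability search over a function class or a policy class, and no efficient implementation is known (Kearns et al., 1999; Xie & Jiang, 2021).

*Power Mirror* (Anonymous, 2027) organizes offline improvement around a two-sided bound $L\le\pi/\pi_\beta\le U$. Its control results assume an exact model. It leaves finite-sample learning open and expects that such a result will also need concentrability.

**The question.** Can the ratio bound itself make value learning stable, efficient and statistically optimal? We show that it can, provided that errors are measured in the right norm. Under the behavior distribution, a ratio-bounded backup may expand $L^2$ distances, but it contracts $L^p$ distances for all sufficiently large $p$. A power mean of $L$ and $U$ gives the threshold $p_\star$.

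**From a contraction to an algorithm.** Projection in $L^p$ can expand distances, so changing the loss in fitted iteration does not preserve the contraction. We avoid projection. An online regressor predicts the temporal-difference error from the state, the action and *a proposed value*. The learner then announces a value whose predicted error is zero. If it is often wrong, a single function built from the true critic predicts its errors, which contradicts the regressor's regret bound. For linear critics and even $p$, that function is a polynomial of degree $p-1$.

**From an algorithm to the exact rate.** The critical power also determines how rare a state can be under behavior while still mattering to a ratio-bounded policy. This gives a matching lower bound, even for learners that observe complete trajectories.

Our contributions are: (i) an oracle inequality for off-policy evaluation and control without completeness, state coverage or mixing; (ii) to our knowledge the first polynomial-time algorithm under linear $Q^\star$-realizability alone for every fixed discount and exploration probability; and (iii) the exact minimax exponent for learning and for certification within a ratio interval. Related work and all proofs follow the references.

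## 2 Bounded reweighting and its critical power

Consider a Markov decision process (MDP) with a measurable state space, a finite action set $\mathcal A$, discount $\gamma\in(0,1)$, and rewards in $[0,1-\gamma]$. All values lie in $[0,1]$. Write $x=(s,a)$, and let $J(\pi)$ be the return from the initial distribution $\nu$.

Fix $0\le L<1<U<\infty$. A *box policy* satisfies $L\pi_\beta\le\pi\le U\pi_\beta$ at every state. A measurable family $C_s:[0,1]^{\mathcal A}\to[0,1]$ is a *box backup* if, for all $s,v,v'$, some action distribution $\pi$ in the box at $s$ satisfies

$$C_s(v)-C_s(v')=\langle\pi,v-v'\rangle. \tag{1}$$

There are four main examples.

- **Evaluation:** $C_s(v)=\langle\pi(\cdot|s),v\rangle$ for a box policy $\pi$.
- **Power Mirror:** the backup with shift $b>1$ and power $p_0$. Its gradient lies in the box with endpoints $(1\mp1/b)^{p_0-1}$ (Anonymous, 2027, Theorem 1), so the mean-value theorem gives (1).
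- **Box-optimal control:** $C_s(v)=\max_\pi\langle\pi,v\rangle$ over the box. A mixture of the maximizers for $v$ and $v'$ gives (1).
- **Ordinary control:** $C_s(v)=\max_av(a)$, when $\pi_\beta\ge1/U$. This is the previous case with $L=0$.

The operator $\mathcal Tf(x)=\mathbb E[R+\gamma C_{s'}(f(s',\cdot))\mid x]$ is a supremum-norm contraction. Our target is its fixed point $Q$. Put $V(s)=C_s(Q(s,\cdot))$.

For $p\ge2$, let $q=p/(p-1)$ and $\tau=(1-L)/(U-L)$. Define

$$M_p=\big(\tau U^q+(1-\tau)L^q\big)^{1/q},\qquad p_\star=\inf\{p\ge2:\gamma M_p<1\}. \tag{2}$$

**Proposition 1 (Power-mean contraction).** *Every ratio $r=\pi/\pi_\beta$ in the box has $\|r\|_{L^q(\pi_\beta(\cdot|s))}\le M_p$. Every box backup satisfies*

$$|C_s(v)-C_s(v')|\le M_p\|v-v'\|_{L^p(\pi_\beta(\cdot|s))}. \tag{3}$$

*Moreover, $M_p$ has strictly negative derivative in $p$, and $M_p\le U^{1/p}$ with equality when $L=0$.*

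Thus $p_\star$ is always finite. For ordinary control it equals $\max\{2,\log U/\log(1/\gamma)\}$. In general, $p_\star=2$ exactly when $\gamma^2[1+(1-L)(U-1)]\le1$.

**Why go beyond least squares?** If $\gamma M_2<1$, then (3) makes $\mathcal T$ an $L^2$ contraction under any stationary behavior distribution. Least-squares projection preserves this property. The threshold is sharp.

**Proposition 2 (Least squares fails beyond power two).** *If $\gamma M_2>1$, there are a finite ergodic MDP with zero rewards, a box policy and a single feature for which population least-squares fitted evaluation diverges from every nonzero start.*

For example, take $\gamma=0.99$ and the box $[0.8,1.2]$. Then $\gamma M_2>1>\gamma M_4$ and $p_\star\approx3$. Least squares can diverge, while the algorithm below is stable with cubic features.

## 3 Value learning by online regression

The data are transitions $(s_t,a_t,R_t,s_t')$ for $t=1,\dots,n$, with $a_t\sim\pi_\beta(\cdot|s_t)$. We allow two sampling models.

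- **(T) One trajectory.** Here $s_{t+1}=s_t'$ and the start is arbitrary. Set $\lambda=1$.
- **(I) Independent transitions.** Here $s_t\sim\mu$, and the law of $s_t'$ is at most $\mu/\lambda$ for some $\lambda\in(0,1]$.

Model (I) holds with $\lambda=1$ when $\mu$ is stationary for behavior. For any $\lambda<1$, it also holds when one transition is taken from each behavior episode at an independent geometric time, so that

$$\mu=(1-\lambda)\sum_{t\ge0}\lambda^t\Pr\nolimits_{\nu,\pi_\beta}(S_t\in\cdot). \tag{4}$$

Neither model places a condition on the occupancy of a target policy.

An *online regressor* maintains a predictor $F(x,y)$, continuous in $y\in[0,1]$, and updates it after each example with a label in $[-1,1]$. It has *regret $\mathcal R\ge0$ against $h$* if, on every sequence of at most $n$ examples, its total square loss exceeds that of $h$ by at most $\mathcal R$.

**The algorithm.** In model (I), use one regressor. In model (T), use two copies, one for odd rounds and one for even rounds. Let $F_t$ be the predictor used in round $t$.

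1. **Define the critic.** Set $g_t(x)=0$ if $F_t(x,0)\le0$. Otherwise set $g_t(x)=1$ if $F_t(x,1)\ge0$. In the remaining case, use bisection to find $g_t(x)$ with $|F_t(x,g_t(x))|\le1/n$. Write $y_t=g_t(x_t)$.
2. **Bootstrap.** Let $g_t'=g_t$ in model (I) and $g_t'=g_{t+1}$ in model (T). Compute
$$\delta_t=R_t+\gamma C_{s_t'}\big(g_t'(s_t',\cdot)\big)-y_t.$$
3. **Regress.** Give the regressor the input $(x_t,y_t)$ and the label $\delta_t$.

In model (T), $g_{t+1}$ belongs to the other copy and is available before $\delta_t$ is computed. The critic used for bootstrapping is therefore exactly the one scored in the next round.

Write $\psi(u)=|u|^{p-1}\operatorname{sign}(u)$ and

$$\|Q-y\|_p=\Big(\frac1n\sum_{t=1}^n\mathbb E|Q(x_t)-y_t|^p\Big)^{1/p}.$$

Define $\|Q-f\|_p$ in the same way, with $f(x_t)$ in place of $y_t$.

**Theorem 1 (Oracle inequality from action ratios alone).** *Let $p\ge2$ satisfy*

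$$\kappa:=\gamma M_p\lambda^{-1/p}<1.$$

*Let $f$ be a measurable function and $w\ge1$ a number such that $|f(x)-y|\le w$ for all $x$ and $y\in[0,1]$. Suppose the regressor has regret $\mathcal R$ against*

$$h_f(x,y)=\tfrac12(1-\kappa)\,w^{2-p}\,\psi\big(f(x)-y\big). \tag{5}$$

*Then, in either sampling model and for every box backup,*

$$\|Q-y\|_p\le\frac4{1-\kappa}\|Q-f\|_p+\left(\frac{16\,w^{p-2}(\mathcal R+1)}{(1-\kappa)^2\,n}\right)^{1/p}. \tag{6}$$

The approximation term concerns only $Q$. The regressor need not represent any Bellman backup or the conditional mean of $\delta_t$.

For a finite class $\mathcal F$ of $[0,1]$-valued critics, exponential weights over $\{h_f:f\in\mathcal F\}$ gives $w=1$ and $\mathcal R=8\log|\mathcal F|$. If $Q\in\mathcal F$, the expected *total* $p$-th power error is therefore bounded independently of $n$.

For evaluation and ordinary control, the algorithm uses no behavior probabilities. In model (T), behavior may also depend on the history, provided that (1) holds relative to the conditional action law at each step. This includes $\epsilon$-greedy behavior based on the learner's own predictions.

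## 4 Linear features in polynomial time

Let $\phi(x)\in\mathbb R^d$ satisfy $\|\phi(x)\|_2\le1$, and let $B\ge1$. For even $p$,

$$\psi(\phi(x)^\top\theta-y)=\big\langle(\theta,-1)^{\otimes(p-1)},\ (\phi(x),y)^{\otimes(p-1)}\big\rangle. \tag{7}$$

The comparator (5) is thus linear in $D=\binom{d+p-1}{p-1}\le(d+1)^{p-1}$ features. Recursive ridge regression on these features implements the algorithm.

**Theorem 2 (Polynomial-time value learning).** *Let $p$ be even and $\kappa<1$. The algorithm can be implemented with one backup and $\mathrm{poly}(D,|\mathcal A|,\log(nB))$ arithmetic operations per transition so that*

$$\|Q-y\|_p\le\frac4{1-\kappa}\inf_{\|\theta\|_2\le B}\|Q-\phi^\top\theta\|_p+(1+B)\left(\frac{48D\log\big(2^pn(1+B)^2\big)}{(1-\kappa)^2\,n}\right)^{1/p}. \tag{8}$$

Consider ordinary control on one trajectory, with $\gamma,U$ fixed and $Q^\star=\phi^\top\theta^\star$, $\|\theta^\star\|_2\le B$. The action that maximizes $g_t(s_t,\cdot)$ has $Q^\star$-gap at most $2U^{1/p}\|g_t(s_t,\cdot)-Q^\star(s_t,\cdot)\|_{L^p(\pi_\beta)}$. By (8) and Markov's inequality, the expected number of rounds in which this gap exceeds $\varepsilon$ is

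$$O\big(d^{p-1}(B/\varepsilon)^p\log(nB)\big).$$

The trajectory need never revisit a state, and the feature covariance may be singular. When that covariance is well conditioned, restricting the critic to shrinking intervals recovers the parametric rate.

**Theorem 3 (Root-$n$ recovery for every discount).** *Let $p$ be even, $\kappa<1$, and $Q=\phi^\top\theta^\star$ with $\|\theta^\star\|_2\le B$. Given $\sigma,\varepsilon,\zeta\in(0,1)$, an algorithm processes*

$$\widetilde O\left(\frac{D\,(4/\sigma)^p}{\zeta(1-\kappa)^2\,\varepsilon^2}\right)$$

*transitions in $\lceil\log_2(B/\varepsilon)\rceil$ blocks. It uses one backup per transition and polynomially many other operations. With probability at least $1-\zeta$, either some block's empirical matrix $\widehat{\mathbb E}[\phi\phi^\top]$ has an eigenvalue below $\sigma^2$, or the output satisfies*

$$\|\widehat\theta-\theta^\star\|_2\le\varepsilon.$$

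Here $\widetilde O$ hides logarithms and powers of $p$. The eigenvalue condition can be checked on the data. The conclusion bounds the critic error at every state, including those never visited. For arbitrary data distributions, realizability and well-conditioned features do not even identify $\theta^\star$ (Amortila et al., 2020). Sampling from the behavior process removes that obstruction.

## 5 Policy learning at the minimax rate

Given $n$ independent behavior episodes, run the algorithm on samples from (4) and put $\bar g=n^{-1}\sum_tg_t$. Let $\widehat\pi$ be any box policy satisfying

$$\langle\widehat\pi(\cdot|s),\bar g(s,\cdot)\rangle\ge C_s(\bar g(s,\cdot))\quad\text{for all }s.$$

For control, take the maximizer. For Power Mirror, the gradient policy qualifies because $C_s$ is convex and $C_s(0)=0$.

**Proposition 3 (From critic error to return).** *If $\lambda<1$ and $\kappa<1$, then*

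$$\mathbb E_\nu V-\mathbb EJ(\widehat\pi)\le\frac{2M_p}{(1-\kappa)(1-\lambda)^{1/p}}\,\|Q-y\|_p. \tag{9}$$

This gives a finite-sample guarantee for the fixed-anchor Power Mirror target, allowing misspecification and assuming no concentrability.

For a realizable linear $Q^\star$ and fixed $\gamma,U$, it gives an expected regret of $\varepsilon$ in polynomial time from $\widetilde O(d^{p-1}(B/\varepsilon)^p)$ episodes. Here $p\le p_\star+2$ is the least even integer with $\gamma M_p<1$, and one can take $\lambda=(\gamma M_p)^{p/2}$.

To state the optimal rate, suppose the learner knows $\pi_\beta$ and a class of at most $2^k$ critics containing the box-optimal $Q$. It observes $n$ independent infinite behavior trajectories and returns a box policy. Let $\mathfrak R(n,k)$ be its minimax expected regret against the best box policy.

**Theorem 4 (The critical power is the minimax exponent).** *There are positive constants $c_1,c_2,n_0$, depending only on $(\gamma,L,U)$, such that for all integers $k\ge1$ and $n\ge n_0k$,*

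$$c_1\Big(\frac kn\Big)^{1/p_\star}\le\mathfrak R(n,k)\le c_2(\log n)^{5/2}\Big(\frac kn\Big)^{1/p_\star}. \tag{10}$$

*The lower bound holds with two actions and a critic that is linear in $2k$ known features. The upper bound uses one transition from each trajectory.*

The root-$n$ exponent survives exactly while $\gamma^2[1+(1-L)(U-1)]\le1$. Beyond that boundary, every learner needs order $k\varepsilon^{-p_\star}$ trajectories in the worst case. The growth of our polynomial's degree with the horizon is therefore unavoidable.

## 6 A rate-optimal deployment shield

The same exponent governs certification, where no critic class is assumed. Let $\pi$ be a box policy with known ratios, chosen independently of $n$ behavior episodes. Choose $H$ with $\gamma^H\le1/n$. For each episode, form the paired statistic used by Anonymous (2027),

$$Z=\sum_{t<H}\gamma^t(W_t-1)\Big(R_t-\frac{1-\gamma}2\Big),\qquad W_t=\prod_{i\le t}\frac{\pi(A_i|S_i)}{\pi_\beta(A_i|S_i)}.$$

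**Theorem 5 (Optimal certification margin).** *Let $p\ge2$ and $\gamma M_p<1$. Put $K=(1-\gamma)M_p/(1-\gamma M_p)$ and $\ell=\log(2/\zeta)$. Let $\bar Z$ average the statistics after clipping them at $\pm K(n/\ell)^{1/q}$. With probability at least $1-\zeta$,*

$$\big|\bar Z-J(\pi)+J(\pi_\beta)\big|\le\epsilon_n:=4K(\ell/n)^{1/p}+1/n. \tag{11}$$

*For fixed $\zeta$ and $p=p_\star+1/\log n$, we have $\epsilon_n=O(n^{-1/p_\star}\log n)$.*

*Conversely, there is $c>0$ with the following property for all large $n$. Any test that accepts harmful box policies with probability at most $1/4$ accepts some box policy with improvement at least $cn^{-1/p_\star}$ with probability below $3/4$.*

Deploy $\pi$ when $\bar Z\ge\epsilon_n$, and keep $\pi_\beta$ otherwise. On the event (11), this rule is safe and accepts every improvement of at least $2\epsilon_n$.

When $\gamma U>1$, the range-based Power Mirror shield has width of order $(\gamma U)^H/\sqrt n+\gamma^H$. Its best exponent is $\log(1/\gamma)/(2\log U)$. In the example of Section 2 this is about $0.028$, while the optimal exponent is about $1/3$.

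## 7 Limitations and Conclusion

The running time is polynomial for a fixed discount and box, and its degree can be large. The efficient learner rounds the power up to an even integer and pays $d^{p-1}$ in sample size. We do not know whether the exact rate (10) is attainable efficiently for linear classes. The lower bounds concern the whole box, so particular backups or MDPs may be easier.

Within these limits, bounded reweighting is sufficient for off-policy learning under realizability. The equation $\gamma M_p=1$ determines when least squares can fail, which power restores stability, and how much data learning and certification require.

# Appendix

## A Background and related work

**Stability of bootstrapping.** Tsitsiklis & Van Roy (1997) base on-policy convergence on an $L^2$ contraction. The second-moment condition of Melo et al. (2008) plays the role of our case $p=2$. Proposition 1 is an elementary extension of this reasoning; the new step is an algorithm that can use it when $p>2$. Munos (2007) propagates $L^p$ errors under concentrability and requires approximation of successive backups. Emphatic TD stabilizes evaluation with products of known ratios (Sutton et al., 2016).

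**Learning under realizability.** The tournament of Xie & Jiang (2021) tests Bellman errors with functions built from pairs of critics, an idea related to (5). It assumes transition densities bounded relative to the data and enumerates the class. Ordinary concentrability does not suffice for sample complexity polynomial in all parameters (Foster et al., 2022; Jia et al., 2024). Recent results use occupancy reweighting (van der Laan & Kallus, 2026), coercivity or estimated occupancy ratios (van der Laan et al., 2026), or linearity of every policy's value (Zheng, 2026). Theorem 2 needs only an approximation of its own fixed point.

**Importance sampling.** Policy search over random trajectories already gives some polynomial sample bound at a fixed discount (Kearns et al., 1999). Our results add efficient computation, learning from isolated transitions, and the exact exponent. Hu & Wager (2023) obtain slower-than-parametric evaluation rates governed by overlap and mixing. The upper bound in Theorem 5 uses standard truncation for heavy tails, as in Bubeck et al. (2013). The lower bounds use the classical Cramér–Lundberg martingale.

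**Forecasting.** Announcing a root of a continuous test is the device of deterministic calibration and defensive forecasting (Kakade & Foster, 2004; Vovk et al., 2005). Garg et al. (2024) reduce multicalibration to online regression. Schapire & Warmuth (1996) analyze on-policy TD along individual sequences. We combine these ideas with the power test (5).

## B Proofs

### B.1 Proof of the power-mean contraction

On $[L,U]$, the function $r^q$ lies below its chord. Since $\mathbb E_{\pi_\beta}r=1=\tau U+(1-\tau)L$, averaging gives $\mathbb E_{\pi_\beta}r^q\le M_p^q$. Equation (1) and Hölder's inequality give (3).

Let $r$ equal $U$ with probability $\tau$ and $L$ otherwise. Then $M_p^q=\mathbb Er^q\le U^{q-1}$, with equality when $L=0$. For the nonconstant variable $X=r^q/\mathbb Er^q$,

$$\frac{d}{dq}\log\|r\|_q=q^{-2}\,\mathbb E[X\log X]>0.$$

Finally, $dq/dp<0$. □

We will use one consequence. For $n\ge3$ and $p=p_\star+1/\log n$,

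$$1-\gamma M_p\ge\frac{c_0}{\log n},\qquad z^{1/p}\le e\,z^{1/p_\star}\quad(z\ge1/n), \tag{12}$$

where $c_0>0$ depends only on $(\gamma,L,U)$. The first inequality follows from $\gamma M_{p_\star}\le1$ and the continuous, negative derivative on $[p_\star,p_\star+1]$. The second follows from $0\le1/p_\star-1/p\le1/\log n$.

### B.2 Proof of least-squares divergence

Use two actions with $\pi_\beta(1)=\tau$. The target $\pi^+$ has ratios $r(1)=U$ and $r(0)=L$. The state stores the last $N-1$ actions. In stationarity, $x=(a_0,a_{-1},\dots,a_{-(N-1)})$ therefore has independent coordinates.

Choose $\chi:\{0,1\}\to\mathbb R$ with $\mathbb E[\chi r]=0$ and $\mathbb E\chi^2=1$. Define

$$f_j(x)=\chi(a_{-j})\prod_{i<j}\frac{r(a_{-i})}{M_2},\qquad0\le j<N.$$

These functions are orthonormal. The target's transition operator sends $f_0$ to zero and $f_j$ to $M_2f_{j-1}$ for $j\ge1$. With the feature $\phi=\sum_jf_j$, each fitted step multiplies the coefficient by $\gamma M_2(N-1)/N$. This exceeds one for large $N$. □

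### B.3 Proof of the oracle inequality

Put $c=(1-\kappa)/2$ and

$$u_t=f(x_t)-y_t,\qquad b_t=f(x_t)-Q(x_t),\qquad e_t=Q(x_t)-y_t=u_t-b_t.$$

In this proof, $\|X\|=(\sum_{t\le n}\mathbb E|X_t|^p)^{1/p}$ is unnormalized.

**Step 1: the power test has little correlation with the TD errors.** Write $\widehat\delta_t=F_t(x_t,y_t)$. The bootstrapped target lies in $[0,1]$, so $|\delta_t|\le1$.

In the first case of the critic's definition, $\widehat\delta_t\le0\le\delta_t$. In the second, $\delta_t\le0\le\widehat\delta_t$. In the third, $|\widehat\delta_t|\le1/n$. In every case,

$$\widehat\delta_t\delta_t\le1/n,\qquad\text{and hence}\qquad(\widehat\delta_t-\delta_t)^2\ge\delta_t^2-2/n. \tag{13}$$

Let $h_t=h_f(x_t,y_t)=cw^{2-p}\psi(u_t)$. Summing the regret bounds of at most two copies gives

$$\sum_t\delta_t^2-2\le\sum_t(h_t-\delta_t)^2+2\mathcal R.$$

Since $|u_t|\le w$ and $p\ge2$, we have $h_t^2\le c^2w^{2-p}|u_t|^p$. Expanding the square and dividing by $2cw^{2-p}$ yields, on every sample path,

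$$\sum_t\psi(u_t)\delta_t\le\frac c2\sum_t|u_t|^p+A,\qquad A=\frac{w^{p-2}(\mathcal R+1)}c. \tag{14}$$

**Step 2: the bootstrap error contracts.** Define

$$\xi_t=R_t+\gamma V(s_t')-Q(x_t),\qquad\Delta_t=V(s_t')-C_{s_t'}\big(g_t'(s_t',\cdot)\big).$$

Then $\delta_t=\xi_t+u_t-b_t-\gamma\Delta_t$. The variable $u_t$ is determined by the past and $x_t$. The Bellman equation therefore gives $\mathbb E[\psi(u_t)\xi_t]=0$. By (3),

$$\mathbb E|\Delta_t|^p\le M_p^p\ \mathbb E\sum_a\pi_\beta(a|s_t')\,|Q(s_t',a)-g_t'(s_t',a)|^p.$$

In model (I), $g_t'=g_t$ is independent of transition $t$. The expectation on the right is then at most $\lambda^{-1}\mathbb E|e_t|^p$.

In model (T), $g_{t+1}$ is fixed before $a_{t+1}$ is drawn. The expectation then equals $\mathbb E|e_{t+1}|^p$ for $t<n$. For $t=n$ it is at most $1\le w^{p-2}$. The same argument applies with a history-dependent action law.

In both models,

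$$\gamma\|\Delta\|\le\kappa\big(\|e\|^p+w^{p-2}\big)^{1/p}. \tag{15}$$

**Step 3: combine the bounds.** Take expectations in (14). Since $\psi(u)u=|u|^p$, Hölder's inequality gives

$$\|u\|^p\le\frac c2\|u\|^p+A+\|u\|^{p-1}\big(\|b\|+\gamma\|\Delta\|\big). \tag{16}$$

Suppose that $\|u\|^p>4A/c$. Then both $A$ and $w^{p-2}$ are at most $\frac c4\|u\|^p$. For $X\ge Y\ge0$ and $\eta\ge0$, convexity gives $X^p+\eta Y^p\le(X+\eta Y)^p$. Applying this to (15), with $X=\|u\|+\|b\|\ge\|e\|$ and $Y=\|u\|$, gives

$$\gamma\|\Delta\|\le\kappa(\|u\|+\|b\|)+\frac c4\|u\|.$$

Substitute into (16) and divide by $\|u\|^{p-1}$. The result is $(1-\kappa-c)\|u\|\le(1+\kappa)\|b\|$. In all cases, therefore,

$$\|u\|\le\max\left\{\frac{2(1+\kappa)}{1-\kappa}\|b\|,\ \Big(\frac{4A}c\Big)^{1/p}\right\}.$$

Now use $\|e\|\le\|u\|+\|b\|$ and $4A/c=16w^{p-2}(\mathcal R+1)/(1-\kappa)^2$. Dividing by $n^{1/p}$ proves (6). □

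### B.4 Proof of polynomial-time value learning

We use two standard square-loss bounds, valid for arbitrary sequences with labels in $[-1,1]$ (Cesa-Bianchi & Lugosi, 2006, Section 3.3 and Theorem 11.8).

- For $N$ experts with predictions in $[-1,1]$, the exponentially weighted average with rate $1/8$ has regret at most $8\log N$. This is the finite-class bound used in Section 3.
- For inputs $z_i\in\mathbb R^D$ with $\|z_i\|_2\le Z_0$, put $\Sigma=\alpha I+\sum_{i<t}z_iz_i^\top$ and $m=\sum_{i<t}\delta_iz_i$. The Vovk–Azoury–Warmuth forecast at $z$ is
$$z^\top(\Sigma+zz^\top)^{-1}m=\frac{z^\top\Sigma^{-1}m}{1+z^\top\Sigma^{-1}z}. \tag{17}$$
Its regret against $v$ is at most $\alpha\|v\|_2^2+D\log(1+nZ_0^2/(\alpha D))$.

Use $z(x,y)=(\phi(x),y)^{\otimes(p-1)}$ in orthonormal coordinates for the symmetric tensors. Then $Z_0^2\le2^{p-1}$. By (7), every $f=\phi^\top\theta$ with $\|\theta\|_2\le B$ has $h_f=\langle v,z\rangle$, where

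$$\|v\|_2^2\le\Lambda:=w^{4-2p}(1+B^2)^{p-1}.$$

Choosing $\alpha=1/\Lambda$ gives

$$\mathcal R\le1+D\log(1+2^{p-1}n\Lambda). \tag{18}$$

Take $w=1+B$, so that $\Lambda\le w^2$. Then $\mathcal R+1\le3D\log(2^pnw^2)$, and Theorem 1 gives (8).

Updating $\Sigma^{-1}$ takes $O(D^2)$ operations. The forecast (17) has the sign of its numerator and is no larger in absolute value. That numerator is a polynomial in $y$ with derivative bounded by $p2^pn\Lambda$ on $[0,1]$. Bisection therefore reaches the required tolerance in $O(p+\log(n+\Lambda))$ steps. Each round needs at most $|\mathcal A|+1$ bisections, and $p\le D$. □

### B.5 Proof of root-$n$ recovery

**Localization.** Suppose that $\|\theta-\theta^\star\|_2\le\rho$. Clip the endpoints $\phi(x)^\top\theta\pm\rho$ to $[0,1]$, and call the results $y^-(x)\le y^+(x)$. The interval between them contains $Q(x)$.

Run the algorithm with these endpoints in place of $0$ and $1$, and modify the label given to the regressor. In the lower-endpoint case, use $\widetilde\delta_t=\max\{\delta_t,0\}$. In the upper-endpoint case, use $\widetilde\delta_t=\min\{\delta_t,0\}$. Otherwise use $\widetilde\delta_t=\delta_t$.

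Section B.3 applies with $f=Q$ and $w=2\rho$, even if $w<1$, for three reasons.

1. Inequality (13) holds for $\widetilde\delta_t$, and $|u_t|\le w$. Hence (14) holds for $\widetilde\delta_t$.
2. We have $u_t\ge0$ at the lower endpoint and $u_t\le0$ at the upper endpoint. Hence $\psi(u_t)\delta_t\le\psi(u_t)\widetilde\delta_t$, and (14) also holds for $\delta_t$.
3. The last-round term in (15) is at most $\min\{1,w\}^p\le w^{p-2}$.

A block of length $N$ therefore satisfies

$$\mathbb E\,\frac1N\sum_t|e_t|^p\le\frac{16(2\rho)^{p-2}(\mathcal R+1)}{(1-\kappa)^2N}, \tag{19}$$

where $\mathcal R$ is given by (18) with $n=N$ and $w=2\rho$.

**Halving.** Put $T=\lceil\log_2(B/\varepsilon)\rceil$, $\theta_0=0$ and $\rho_j=2^{-j}B$. For $j=0,\dots,T-1$, restart the localized algorithm with $(\theta_j,\rho_j)$ on a fresh block whose length satisfies

$$N_j\ge\frac{4T(4/\sigma)^p(\mathcal R+1)}{\zeta(1-\kappa)^2\rho_j^2}.$$

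Here $\mathcal R=O(Dp\log(2N_jB/\varepsilon))$ and $\rho_j\ge\varepsilon$. The lengths can thus be chosen with the stated total.

Let $\theta_{j+1}$ be the least-squares fit of the block's predictions $y_t$ on $\phi(x_t)$. Condition on any past with $\|\theta_j-\theta^\star\|_2\le\rho_j$. The block still follows model (I) or (T). By (19) and Markov's inequality, with conditional probability at least $1-\zeta/T$,

$$\Big(\frac1{N_j}\sum_te_t^2\Big)^{1/2}\le\Big(\frac1{N_j}\sum_t|e_t|^p\Big)^{1/p}\le\frac{\sigma\rho_j}2.$$

The vector $(\phi(x_t)^\top(\theta^\star-\theta_{j+1}))_t$ is an orthogonal projection of $(e_t)_t$. If the block's empirical matrix is at least $\sigma^2I$, it follows that $\|\theta_{j+1}-\theta^\star\|_2\le\rho_j/2$. A union bound over the blocks proves the theorem with $\widehat\theta=\theta_T$. □

### B.6 Proof of the return bound

Condition on the training data. Put

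$$E(s)=\|\bar g(s,\cdot)-Q(s,\cdot)\|_{L^p(\pi_\beta(\cdot|s))}.$$

By Proposition 1 and the choice of $\widehat\pi$,

$$V(s)\le C_s(\bar g(s,\cdot))+M_pE(s)\le\langle\widehat\pi(\cdot|s),Q(s,\cdot)\rangle+2M_pE(s).$$

Since $Q(x)=\mathbb E[R+\gamma V(s')\mid x]$, telescoping gives

$$\mathbb E_\nu V-J(\widehat\pi)\le2M_p\sum_{t\ge0}\gamma^t\,\mathbb E_{\widehat\pi}E(S_t).$$

By successive conditioning, the likelihood ratio of the first $t$ actions has $L^q$ norm at most $M_p^t$ under behavior. Hölder's inequality and (4) then give

$$\mathbb E_{\widehat\pi}E(S_t)\le M_p^t\big(\mathbb E_{\pi_\beta}E(S_t)^p\big)^{1/p}\le\frac{M_p^t\,\|E\|_{L^p(\mu)}}{((1-\lambda)\lambda^t)^{1/p}}.$$

The resulting geometric series has ratio $\kappa$. Finally, $g_t$ is independent of $x_t$, so Jensen's inequality gives $\mathbb E\|E\|_{L^p(\mu)}\le\|Q-y\|_p$. This proves (9). □

### B.7 Proof of the minimax rate

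**Upper bound.** Take $p=p_\star+1/\log n$ and $\lambda=(\gamma M_p)^{p/2}$. Then $\kappa=(\gamma M_p)^{1/2}$. By (12), both $1-\kappa$ and $1-\lambda$ are at least $c_0/(2\log n)$.

Clip the critics to $[0,1]$ and apply Theorem 1 with $f=Q$, $w=1$ and $\mathcal R=8k\log2$. Proposition 3 bounds the regret by

$$O\big((\log n)^{1+3/p}(k/n)^{1/p}\big).$$

Since $p\ge2$, the second part of (12) completes the bound.

**Lower bound: one component.** Use the policies $\pi_\beta$ and $\pi^+$ of Section B.2. We construct a component with a goal state, reached at a time $\Theta\le\infty$. Write

$$v(\pi)=\mathbb E_\pi\gamma^\Theta,\qquad G=v(\pi^+)-v(\pi_\beta).$$

We also choose a bias $\eta\le1/8$ such that, for some $c_3=c_3(\gamma,L,U)>0$,

$$\frac nk\Pr\nolimits_{\pi_\beta}(\Theta<\infty)\,\eta^2\le\frac1{64},\qquad\eta G\ge c_3\Big(\frac kn\Big)^{1/p_\star}. \tag{20}$$

*Case $p_\star=2$.* From the start, action 1 leads to the goal and action 0 leads to a neutral absorbing state. Then $G=\gamma\tau(U-1)$, and $\eta=\frac18\sqrt{k/n}$ satisfies (20).

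*Case $p_\star>2$.* Now $\gamma M_{p_\star}=1$, so $\gamma L<1<\gamma U$. Put $q=p_\star/(p_\star-1)$. The state is a number $z_t$, starting at $\rho=(k/n)^{1/q}<1$. Action $a$ multiplies it by $\gamma r(a)$. The goal is reached when $z_t\ge1$ for the first time.

Under behavior, $z_{t\wedge\Theta}^q$ is a martingale bounded by $(\gamma U)^q$, so it converges. On $\{\Theta=\infty\}$ its limit is zero, because each step multiplies it by one of two constants different from one. Therefore

$$\mathbb E_{\pi_\beta}[z_\Theta^q;\Theta<\infty]=\rho^q,\qquad v(\pi_\beta)\le\Pr\nolimits_{\pi_\beta}(\Theta<\infty)\le\rho^q=\frac kn.$$

The discounted likelihood ratio of the first $t$ actions under $\pi^+$ equals $z_t/\rho$. Since $z_\Theta\le\gamma U$,

$$v(\pi^+)=\rho^{-1}\mathbb E_{\pi_\beta}[z_\Theta;\Theta<\infty]\ge(\gamma U)^{1-q}\rho^{q-1}=(\gamma U)^{1-q}\Big(\frac kn\Big)^{1/p_\star}.$$

For large $n/k$ this is at least $2k/n$. Taking $\eta=1/8$ gives (20).

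**Lower bound: the family.** Start uniformly in one of $k$ disjoint copies of the component. Give copy $i$ an unknown sign $\omega_i\in\{-1,1\}$. From its goal, the process moves to a good absorbing state with probability $\frac12+\omega_i\eta$, and otherwise to a bad absorbing state. Good states pay $1-\gamma$, bad states pay $0$, and all other states pay $(1-\gamma)/2$.

The value of $\pi$ in copy $i$ is

$$\tfrac12+\gamma\omega_i\eta\,v_i(\pi). \tag{21}$$

The box-optimal critic on copy $i$ depends only on $\omega_i$. There are thus at most $2^k$ critics, and they lie in the span of $2k$ known functions.

Flipping $\omega_i$ changes only the transition from goal $i$. The two transition laws have KL divergence at most $16\eta^2$. By the chain rule and (20), the two data laws have KL divergence at most $1/4$. Pinsker's inequality makes their total variation distance less than $1/2$.

Let $\widehat\pi$ be the learner's box policy. By (21), its regret in copy $i$ is at least

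$$\gamma\eta\big(v(\pi^+)-v_i(\widehat\pi)\big)_+\quad\text{if }\omega_i=1,\qquad\gamma\eta\big(v_i(\widehat\pi)-v(\pi_\beta)\big)_+\quad\text{if }\omega_i=-1.$$

These two nonnegative quantities sum to at least $\gamma\eta G$. Integrating over the common part of the two data laws shows that the expected regret in copy $i$, averaged over $\omega_i$, is at least $\gamma\eta G/4$. Average over the other signs and over $i$, and apply (20). □

### B.8 Proof of the certification margin

The change-of-measure identity and the choice of $H$ give

$$|\mathbb EZ-J(\pi)+J(\pi_\beta)|\le\gamma^H\le1/n.$$

Since $\|W_t-1\|_q\le2M_p^{t+1}$, Minkowski's inequality gives $\|Z\|_q\le K$.

Let $\Gamma=K(n/\ell)^{1/q}$. Clipping at $\pm\Gamma$ changes the mean by at most $K^q\Gamma^{1-q}$. Because $q\le2$, the clipped variable has variance at most $K^q\Gamma^{2-q}$. By Bernstein's inequality, with probability at least $1-\zeta$,

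$$|\bar Z-\mathbb EZ|\le K^q\Gamma^{1-q}+\sqrt{\frac{2K^q\Gamma^{2-q}\ell}n}+\frac{4\Gamma\ell}{3n}=\Big(1+\sqrt2+\frac43\Big)K\Big(\frac\ell n\Big)^{1/p}.$$

This proves (11), and (12) gives the stated rate.

For the converse, take $k=1$ in Section B.7. By (21), $J(\pi^+)-J(\pi_\beta)=\omega_1\gamma\eta G$, whose magnitude is at least $\gamma c_3n^{-1/p_\star}$. The two data laws have total variation distance less than $1/2$. A test that accepts $\pi^+$ with probability at most $1/4$ when $\omega_1=-1$ therefore accepts it with probability below $3/4$ when $\omega_1=1$. □
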